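\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Err}{Err}

\title{A short convergence proof for the stochastic perturbed\\
augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rates that Singh and Necoara
stated for SGDPA, their stochastic method for convex problems with many
functional constraints. Up to logarithms, the rates after $K$ iterations are
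$K^{-1/2}$ for convex and $K^{-1}$ for strongly convex objectives if the dual
iterates are assumed bounded, and $K^{-1/4}$ and $K^{-1/2}$ otherwise. We derive
all four from one estimate. Its proof consists of a projection inequality for
each of the two updates and a variance bound, and it does not need Lipschitz
gradients. The argument also closes three gaps in the original proof. One
coefficient in the original explicit bounds is too small by a factor of the order
of the number of constraints. We show this by an example and correct it.

\medskip\noindent\textit{MSC:} 90C25, 90C06, 65K05.
\end{abstract}

\section{Introduction}
This paper is concerned with the convex problem
\begin{equation}\label{eq:prob}
F^*=\min_{x\in\Y}\;F(x)\quad\text{subject to}\quad h_j(x)\le 0\quad\forall j=1:m,
\end{equation}
where $\Y\subseteq\R^n$ is closed and convex and $m$ is large.

\medskip\noindent\textit{Motivation}.
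Singh and Necoara \cite{SN} solve \eqref{eq:prob} by Stochastic Gradient Descent
and Perturbed Ascent (SGDPA), in which each update looks at a single constraint.
Their main result (Theorems 2--5 of \cite{SN} and the rates drawn from them) says
that, after $K$ iterations, the expected optimality and feasibility errors of an
average iterate have the following orders, up to logarithms.
\begin{center}
\begin{tabular}{l|cc}
 & $F$ convex & $F$ strongly convex\\ \hline
\rule{0pt}{2.6ex}dual iterates assumed bounded & $K^{-1/2}$ & $K^{-1}$\\
no such assumption & $K^{-1/4}$ & $K^{-1/2}$
\end{tabular}
\end{center}
Their analysis uses eight lemmas. It shows that a perturbed augmented Lagrangian
is smooth, proves a descent property through an auxiliary iterate, and treats the
dual step by a long computation over two index sets. None of these steps turns
out to be necessary for the rates.

\medskip\noindent\textit{Related work}.
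We know of no analysis of SGDPA other than \cite{SN}. The perturbed ascent step
comes from Lu \cite{Lu}. The closest earlier analysis is that of Xu \cite{Xu},
for a method with no perturbation and small dual stepsizes. We take from it the
gap function $\Phi$ below and the idea of reading both errors off $\Phi$ at a
random multiplier \cite[Lemma~3.2]{Xu}.

Our other tools also have precedents. The proximal view of the multiplier step is
classical \cite{Roc}. In continuous time, its optimality condition is used as in
Lemma~\ref{lem:dual} by Liu et al.\ \cite{Liu}. Nemirovski et al.\ \cite{NJLS}
separate a comparison point that depends on the whole run from the sampling
noise. Alacaoglu, Fercoq and Cevher \cite{AFC} adapt this to random dual
coordinates, and our variance bound is a variant of their argument. Mahdavi, Jin
and Yang \cite{MJY} observed that dual regularization cancels the growth of the
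primal gradient in the multiplier, which we use in Corollary~\ref{cor:4}. No
result of these papers or of \cite{SN} is assumed below.

\medskip\noindent\textit{Contributions}.

(i) We prove the four rates for the algorithm, stepsizes, averages and error
measures of \cite{SN}, under weaker assumptions. The simplification comes from
never forming the augmented Lagrangian. We evaluate the \emph{ordinary}
Lagrangian at the multiplier that a full dual step would produce. Each update
then takes a few lines, and the dual one leaves a negative term that absorbs the
sampling noise.

(ii) The proof closes three gaps in \cite{SN}. First, Lemma~7 there treats one
sampled coordinate of a vector $\Delta$ as having mean $\Delta$, whereas the mean
is $\Delta/m$. Second, that lemma needs a multiplier independent of the current
dual index, but it is applied at every iteration with one that depends on the
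final average. Third, the bound used for the last entry of the table contains a
term of order $\tau^{-2}(\ln K)/K$, with perturbation parameter
$\tau\asymp K^{-1/2}$, and this does not tend to zero.

(iii) The first gap makes one coefficient in the explicit bounds of \cite{SN}
false. Section~\ref{sec:const} gives a counterexample and the corrected bounds.
The proof of the rates does not depend on that section.

\medskip\noindent\textit{Content}.
Sections \ref{sec:ass} and \ref{sec:alg} state the assumptions and the method.
Section~\ref{sec:conv} contains the whole proof, and Section~\ref{sec:const}
compares constants.

\section{Notations and assumptions}\label{sec:ass}
We write $h=(h_1,\dots,h_m)$, $\Pi_\Y$ for the projection onto $\Y$ and
$\mathcal N_\Y$ for its normal cone. Superscripts denote coordinates,
$\mathbf 1$ is the all-ones vector, and $(\cdot)_+$ and vector inequalities are
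taken coordinatewise.

\begin{assumption}\label{as:kkt}
There are $x^*\in\Y$ and $u^*\in\R^m_+$ such that $h(x^*)\le0$,
$\ip{u^*}{h(x^*)}=0$ and
$0\in\nabla F(x^*)+\frac1m\sum_j (u^*)^j\nabla h_j(x^*)+\mathcal N_\Y(x^*)$.
\end{assumption}

\begin{assumption}\label{as:cvx}
On $\Y$, the functions $F$ and $h_j$ are convex and differentiable, $F$ is
$\mu$-strongly convex for some $\mu\ge0$, and $\|\nabla F\|\le B_F$,
$|h_j|\le M_h$, $\|\nabla h_j\|\le B_h$.
\end{assumption}

Both assumptions are made in \cite{SN}, where $u^*$ is written
$(1-\tau)\lambda^*$, and both are in force throughout. Define
\[
\Phi(x,v)=F(x)-F^*+\tfrac1m\ip{v}{h(x)} .
\]
This function is convex in $x$ when $v\ge0$. By Assumption~\ref{as:kkt}, $x^*$
minimizes $\Phi(\cdot,u^*)$ over $\Y$ with value zero:
\begin{equation}\label{eq:saddle}
\Phi(x,u^*)\ge0\qquad\forall x\in\Y .
\end{equation}
The error of a random point $\hat x\in\Y$ is
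\[
\Err(\hat x)=\max\Big\{\E|F(\hat x)-F^*|,\;\;
\E\Big[\frac1m\sum_{j=1}^m (h_j(\hat x))_+\Big]\Big\}.
\]
Constants in $\cO(\cdot)$ and $\asymp$ may depend on the problem (including $m$),
the starting point and the fixed parameters, but not on $K$, $t$ or $\tau$.

\section{Stochastic gradient descent and perturbed ascent method}\label{sec:alg}
Fix $\rho>0$, $\tau\in[0,1)$, deterministic stepsizes $\alpha_t>0$, a point
$x_0\in\Y$ and $\lambda_0=0$. (A random $x_0$ is covered by conditioning on it.)
Put
\[
\theta=1-\tau,\qquad p(x,\lambda)=(\theta\lambda+\rho h(x))_+ .
\]
Iteration $t$ of SGDPA draws $j_t$ and then $\bar\jmath_t$ uniformly from
$\{1,\dots,m\}$, independently of each other and of the past, and sets
\begin{align*}
x_{t+1}&=\Pi_\Y(x_t-\alpha_tg_t),
& g_t&=\nabla F(x_t)+p^{j_t}(x_t,\lambda_t)\nabla h_{j_t}(x_t),\\
\lambda_{t+1}^j&=\begin{cases}q_t^j&\text{if }j=\bar\jmath_t,\\
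\lambda_t^j&\text{otherwise,}\end{cases}
& q_t&=p(x_{t+1},\lambda_t).
\end{align*}
This is Algorithm~1 of \cite{SN}, because
$\theta\lambda^j+\rho\max(-\theta\lambda^j/\rho,h_j(x))=p^j(x,\lambda)$.
Clearly $\lambda_t\ge0$.

We write $\E_t$ for the expectation given all indices drawn before
$\bar\jmath_t$. These indices determine $\lambda_t$, $x_{t+1}$ and $q_t$. A
\emph{random vector} is any function of the indices drawn in a finite run, so all
expectations are finite sums.

\section{Convergence analysis of SGDPA}\label{sec:conv}
We bound $\Phi(x_{t+1},q_t)$ by the primal update and
$\Phi(x_{t+1},v)-\Phi(x_{t+1},q_t)$ by the dual update. Denote
\[
r_t=\E\|x_t-x^*\|^2,\qquad
G_t=B_F+B_h(2\rho M_h+\theta\|\lambda_t\|_\infty),\qquad
\Gamma_t=3\,\E G_t^2 .
\]

\begin{lemma}\label{lem:primal}
For all $t\ge0$,
\[
2\,\E\Phi(x_{t+1},q_t)\le
\Big(\frac1{\alpha_t}-\mu\Big)r_t-\frac{r_{t+1}}{\alpha_t}+\alpha_t\Gamma_t .
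\]
\end{lemma}

\begin{proof}
Let $\varphi(x)=\Phi(x,p(x,\lambda_t))$. Convexity and $h(x^*)\le0$ give
\[
\ip{g_t}{x_t-x^*}\ge F(x_t)-F^*+p^{j_t}(x_t,\lambda_t)h_{j_t}(x_t)
+\tfrac\mu2\|x_t-x^*\|^2 .
\]
The right side has expectation $\E\varphi(x_t)+\frac\mu2r_t$. Since $\Pi_\Y$ is
nonexpansive and $\|g_t\|\le G_t$,
\[
r_{t+1}\le(1-\mu\alpha_t)r_t-2\alpha_t\E\varphi(x_t)+\alpha_t^2\,\E G_t^2 .
\]
The continuous function $z\mapsto z(\theta\lambda_t^j+\rho z)_+$ has piecewise
derivative $0$ or $\theta\lambda_t^j+2\rho z$, so $\varphi$ is $G_t$-Lipschitz on
$\Y$. As $\|x_{t+1}-x_t\|\le\alpha_tG_t$, we get
$\Phi(x_{t+1},q_t)=\varphi(x_{t+1})\le\varphi(x_t)+\alpha_tG_t^2$. Substituting
this in the last display proves the lemma.
\end{proof}

For the dual update, let $d_t=\lambda_{t+1}-\lambda_t$, $e_t=\E_td_t-d_t$ and
\[
D_t(v)=\E\big[\|\lambda_t-v\|^2-\|\lambda_{t+1}-v\|^2-\|d_t\|^2
+2\ip{v}{e_t}\big].
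\]

\begin{lemma}\label{lem:dual}
For all $t\ge0$ and every random vector $v\ge0$,
\[
\frac2m\,\E\ip{v-q_t}{h(x_{t+1})}\le
\frac\theta\rho D_t(v)+\frac{2\tau}{\rho m}\,\E\ip{v-q_t}{q_t}.
\]
\end{lemma}

\begin{proof}
The vector $q_t$ is the projection of $\theta\lambda_t+\rho h(x_{t+1})$ onto
$\R^m_+$. Hence
\[
\rho\ip{v-q_t}{h(x_{t+1})}\le\ip{v-q_t}{q_t-\theta\lambda_t}
=\theta\ip{v-q_t}{q_t-\lambda_t}+\tau\ip{v-q_t}{q_t}.
\]
One uniformly chosen coordinate moves from $\lambda_t^j$ to $q_t^j$, so
$\E_td_t=\frac1m(q_t-\lambda_t)$ and
$\E_t\ip{\lambda_{t+1}}{d_t}=\frac1m\ip{q_t}{q_t-\lambda_t}$. Therefore
\[
\frac2m\,\E\ip{v-q_t}{q_t-\lambda_t}
=2\,\E\big[\ip{v-\lambda_{t+1}}{d_t}+\ip{v}{e_t}\big]=D_t(v).\qedhere
\]
\end{proof}

Adding the two lemmas gives the main recurrence, which takes the place of
\cite[Theorem~1]{SN}:
\begin{equation}\label{eq:rec}
2\,\E\Phi(x_{t+1},v)\le
\Big(\frac1{\alpha_t}-\mu\Big)r_t-\frac{r_{t+1}}{\alpha_t}+\alpha_t\Gamma_t
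+\frac\theta\rho D_t(v)+\frac{2\tau}{\rho m}\,\E\ip{v-q_t}{q_t}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $w_a\ge\dots\ge w_b>0$ be deterministic weights such that
$w_t(1/\alpha_t-\mu)\le w_{t-1}/\alpha_{t-1}$ for $a<t\le b$. With sums over
$t=a:b$, put $W=\sum w_t$, $\hat x=\frac1W\sum w_tx_{t+1}$ and
\[
A=\frac1{2W}\Big[w_a\Big(\frac1{\alpha_a}-\mu\Big)r_a
+\frac{w_a}\rho\E\|\lambda_a\|^2+\sum w_t\alpha_t\Gamma_t\Big],\qquad
\kappa=\frac{w_a}{2\rho W}+\frac{\tau}{4\rho m}.
\]
Then, for every $s>0$,
\[
\E|F(\hat x)-F^*|\le A+4\kappa\|u^*\|^2,\qquad
\E\Big[\frac1m\sum_{j=1}^m(h_j(\hat x))_+\Big]
\le\frac{A+\kappa\|u^*+s\mathbf 1\|^2}{s}.
\]
\end{theorem}

\begin{proof}
Let $v$ be a random vector with $0\le v\le\bar v$, where $\bar v$ is
deterministic. The $e_t$ are martingale differences, so $Z=\sum w_te_t$ has mean
zero and $\E\|Z\|^2=\sum w_t^2\E\|e_t\|^2\le w_a\sum w_t\E\|d_t\|^2$. By Young's
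inequality,
\[
2\,\E\ip{v}{Z}=2\,\E\ip{v-\bar v}{Z}
\le w_a\E\|\bar v-v\|^2+\sum w_t\E\|d_t\|^2 .
\]
The last sum cancels the terms $-\|d_t\|^2$ in $\sum w_tD_t(v)$. Since the
weights do not increase,
\[
\sum w_tD_t(v)\le w_a\E\big[\|\lambda_a-v\|^2+\|\bar v-v\|^2\big]
\le w_a\big(\E\|\lambda_a\|^2+\|\bar v\|^2\big),
\]
where the second step uses $\ip{v}{\lambda_a+\bar v-v}\ge0$. Now sum
\eqref{eq:rec} with weights $w_t/(2W)$. The terms in $r_t$ telescope, and
$\ip{v-q_t}{q_t}\le\|v\|^2/4\le\|\bar v\|^2/4$. By convexity of $\Phi(\cdot,v)$,
\[
\E\Phi(\hat x,v)\le A+\kappa\|\bar v\|^2 .
\]
For the first bound take $v=2u^*$ if $F(\hat x)<F^*$ and $v=0$ otherwise, with
$\bar v=2u^*$. Then $\Phi(\hat x,v)\ge|F(\hat x)-F^*|$ by \eqref{eq:saddle}. For
the second take $v^j=(u^*)^j+s$ if $h_j(\hat x)>0$ and $v^j=(u^*)^j$ otherwise,
with $\bar v=u^*+s\mathbf 1$. Then
$\Phi(\hat x,v)\ge\frac sm\sum_j(h_j(\hat x))_+$, again by \eqref{eq:saddle}.
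\end{proof}

The two averages studied in \cite{SN} are special cases.

\medskip\noindent\textit{Convex setting}. The stepsizes are non-increasing,
$S_K=\sum_{t<K}\alpha_t$ and $\hat x=S_K^{-1}\sum_{t<K}\alpha_tx_{t+1}$.
Theorem~\ref{thm:main} applies with $w_t=\alpha_t$, and
\begin{equation}\label{eq:C}
A\le\frac1{2S_K}\Big(r_0+\sum_{t<K}\alpha_t^2\Gamma_t\Big),\qquad
\kappa=\frac{\alpha_0}{2\rho S_K}+\frac\tau{4\rho m}.
\end{equation}
If $\alpha_t=\alpha_0(t+1)^{-\gamma}$ with $\gamma\in[1/2,1)$, then
$S_K\ge\alpha_0K^{1-\gamma}$ and $\sum_{t<K}\alpha_t^2=\cO(\alpha_0^2\ell_K)$.
Here $\ell_K=\ln(K+1)$ for $\gamma=1/2$ and $\ell_K=1$ otherwise.

\medskip\noindent\textit{Strongly convex setting}. Given $L\ge\mu>0$, let
$k_0=\lfloor L/\mu\rfloor-1$, $K>k_0$ and
\[
\alpha_t=\min\Big\{\frac2L,\frac2{\mu(t+1)}\Big\},\qquad
\hat x=\frac1{K-k_0}\sum_{t=k_0+1}^Kx_{t+1}.
\]
Since $1/\alpha_t-\mu\le1/\alpha_{t-1}$ for all $t\ge1$, Theorem~\ref{thm:main}
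applies with $w_t=1$, and
\begin{equation}\label{eq:S}
A=\frac1{K-k_0}\Big(\frac{\mu k_0r_{k_0+1}}4
+\frac{\E\|\lambda_{k_0+1}\|^2}{2\rho}
+\sum_{t=k_0+1}^K\frac{\Gamma_t}{\mu(t+1)}\Big),\quad
\kappa=\frac1{2\rho(K-k_0)}+\frac\tau{4\rho m}.
\end{equation}
Here $r_t=\cO(1)$, because
$\mu\|x-x^*\|\le\|\nabla F(x)-\nabla F(x^*)\|\le2B_F$ on $\Y$.

\medskip
For the rates we take $s=1$, so it suffices to bound $A$ and $\kappa$.

\subsection{Rates when the dual iterates are assumed to be bounded}
\begin{assumption}\label{as:dual}
There is a constant $\mathcal B_D$ with $\|\lambda_t\|\le\mathcal B_D$ for all $t$.
\end{assumption}
Under this assumption $\Gamma_t=\cO(1)$, and the first two rates are read
directly from \eqref{eq:C} and \eqref{eq:S}.

\begin{corollary}[convex objective]\label{cor:1}
Let Assumption~\ref{as:dual} hold in the convex setting, with
$\alpha_t=\alpha_0(t+1)^{-\gamma}$ and fixed $\alpha_0>0$, $\gamma\in[1/2,1)$.
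Then $\Err(\hat x)=\cO(\ell_KK^{\gamma-1}+\tau)$. In particular,
$\Err(\hat x)=\cO(\ell_KK^{\gamma-1})$ if $\tau=0$ or $\tau=\cO(K^{\gamma-1})$.
\end{corollary}

\begin{corollary}[strongly convex objective]\label{cor:2}
Let Assumption~\ref{as:dual} hold in the strongly convex setting, with
$L=\cO(1)$. Then $\Err(\hat x)=\cO\big(\frac{\ln(K+1)}{K-k_0}+\tau\big)$. The
term $\tau$ can be dropped if $\tau=0$ or $\tau=\cO(1/K)$.
\end{corollary}

These contain Corollaries 1--4 of \cite{SN}.

\subsection{Rates when the dual iterates are proved to be bounded}
We now drop Assumption~\ref{as:dual} and let $\tau>0$. Since
$q_t^j\le\theta\lambda_t^j+\rho M_h$, induction gives the bound of
\cite[Lemma~8]{SN}:
\begin{equation}\label{eq:crude}
\|\lambda_t\|_\infty\le\rho M_h/\tau .
\end{equation}
In this regime \cite{SN} takes $\alpha_0=2/L$, with a smoothness constant
$L\asymp1/\tau$. The next two results cover that choice.

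\begin{corollary}[convex objective]\label{cor:3}
In the convex setting, let $\alpha_t=\alpha_0(t+1)^{-\gamma}$ with
$\gamma\in[1/2,1)$ and $\alpha_0\asymp\tau\asymp K^{-(1-\gamma)/2}$. Then
$\Err(\hat x)=\cO(\ell_KK^{-(1-\gamma)/2})$.
\end{corollary}

\begin{proof}
By \eqref{eq:crude}, $\Gamma_t=\cO(\tau^{-2})$, so
$\sum_{t<K}\alpha_t^2\Gamma_t=\cO(\ell_K)$. Thus \eqref{eq:C} gives
$\Err(\hat x)=\cO\big(\ell_K/(\tau K^{1-\gamma})+\tau\big)$.
\end{proof}

For the last rate \eqref{eq:crude} is too weak. The recurrence itself supplies a
better bound in mean square.

\begin{corollary}[strongly convex objective]\label{cor:4}
In the strongly convex setting, let $1/L\asymp\tau\asymp K^{-1/2}$. Then
$\Err(\hat x)=\cO(K^{-1/2}\ln K)$ as $K\to\infty$.
\end{corollary}

\begin{proof}
For large $K$ we have $\tau\le1/2$ and $k_0\le K/2$. Let
$\Lambda_t=\frac\theta\rho\E\|\lambda_t-u^*\|^2$ and
$V_t=r_t/\alpha_{t-1}+\Lambda_t$, with $\alpha_{-1}=\alpha_0$. Take $v=u^*$ in
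\eqref{eq:rec}. Using \eqref{eq:saddle}, $\E e_t=0$ and
$2\ip{u^*-q_t}{q_t}\le\|u^*\|^2-\|q_t\|^2$, we get
\[
V_{t+1}\le V_t+\alpha_t\Gamma_t
+\frac\tau{\rho m}\big(\|u^*\|^2-\E\|q_t\|^2\big).
\]
By definition $\Gamma_t=\cO(1+\Lambda_t)$. Also $\Lambda_t=\cO(1+\E\|q_t\|^2)$,
because $\|q_t-\theta\lambda_t\|_\infty\le\rho M_h$. As $\alpha_t=\cO(\tau)$,
there are constants $C,c>0$ such that
\[
V_{t+1}\le V_t+(C\alpha_t-c\tau)\Lambda_t+C\tau\le(1+\delta_t)V_t+C\tau,
\qquad\delta_t=(C\alpha_t-c\tau)_+ .
\]
Each $\delta_t$ is $\cO(\tau)$, and $\delta_t=0$ once $t+1\ge2C/(c\mu\tau)$.
Hence $\prod_t(1+\delta_t)=\cO(1)$, and $V_t=\cO(V_0+K\tau)=\cO(\sqrt K)$ for
$t\le K$. So $\E\|\lambda_t\|^2$ and $\Gamma_t$ are $\cO(\sqrt K)$, as is $k_0$.
The claim follows from \eqref{eq:S}.
\end{proof}

With $\gamma=1/2$, Corollaries \ref{cor:1}--\ref{cor:4} are the four entries of
the table in the introduction.

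\section{Comparison with the original constants}\label{sec:const}
Here we adopt the further hypotheses of \cite{SN}. The gradients $\nabla F$ and
$\nabla h_j$ are Lipschitz with constants $L_f$ and $L_h$, and
\begin{equation}\label{eq:step}
\alpha_t\Big(L_f+\rho B_h^2+\big(\rho M_h+\tfrac\theta m\|\lambda_t\|_1\big)L_h\Big)
\le2 .
\end{equation}
Let $\lambda^*=u^*/\theta$ and
$B^2=2B_F^2+8(\rho^2M_h^2+\theta^2\mathcal B_D^2)B_h^2$, where $\mathcal B_D$
bounds $\|\lambda_t\|$, either by assumption or through \eqref{eq:crude}. In the
convex setting, Theorems 2 and 4 of \cite{SN} assert the following with
$c_m=1/m$:
\begin{align}
\E|F(\hat x)-F^*|&\le\frac1{S_K}\Big(r_0+\frac{9c_m\alpha_0}{2\rho}\|\lambda^*\|^2
+B^2\sum_{t<K}\alpha_t^2\Big)+\frac{9\tau\|\lambda^*\|^2}{\rho m},
\label{eq:pr1}\\
\E\Big[\frac1m\sum_j(h_j(\hat x))_+\Big]&\le\frac1{2\theta S_K}
\Big(r_0+\frac{c_m\alpha_0}{\rho}\|\mathbf 1+\lambda^*\|^2
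+B^2\sum_{t<K}\alpha_t^2\Big)
+\frac{\tau\|\mathbf 1+\lambda^*\|^2}{\theta\rho m}.\label{eq:pr2}
\end{align}

\begin{proposition}
(a) Both bounds are false in general if $c_m\to0$ as $m\to\infty$.
(b) Both bounds hold with $c_m=2$.
\end{proposition}

\begin{proof}
(a) For an integer $N\ge3$ put $\varepsilon=N^{-4}$ and take
\begin{gather*}
\Y=[-\varepsilon,\varepsilon],\quad F(x)=-x,\quad h_j(x)=x,\quad x_0=x^*=0,\quad
u^*=\mathbf 1,\\
\rho=1,\quad\tau=N^{-5},\quad K=mN^3,\quad\alpha_t=\alpha=\varepsilon/K .
\end{gather*}
By \eqref{eq:crude}, all hypotheses hold with $B_F=B_h=L_f=L_h=1$,
$M_h=\varepsilon$ and $\mathcal B_D=\sqrt m\,N$. The right sides of
\eqref{eq:pr1} and \eqref{eq:pr2} are then at most an absolute constant times
$c_mN^{-3}+N^{-5}$.

Each iteration increases $\|\lambda_t\|_1$ by at most $\varepsilon$, so
$\E p^{j_t}(x_t,\lambda_t)\le\varepsilon(1+t/m)\le1/2$ for $t\le K$. By induction
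$x_t\le t\alpha$, so in the first $K$ iterations the projection never moves a
point to the left. Hence $\E x_t\ge t\alpha/2$ for $t\le K$, and both left sides
are at least $\E\hat x\ge N^{-4}/4$. Take $N$ large and then $m$ large.

(b) We show that Lemma~\ref{lem:primal} holds with $2B^2$ in place of $\Gamma_t$.
Let $f=\Phi(\cdot,p(x_t,\lambda_t))$, $z=x_{t+1}-x_t$, $\beta_1=\rho M_hB_h$ and
$\beta_2=\theta\mathcal B_DB_h$. The function $f$ is $\mu$-strongly convex,
$f(x^*)\le0$, and $\nabla f$ is $(2/\alpha_t)$-Lipschitz by \eqref{eq:step}.
Moreover $\Phi(x_{t+1},q_t)\le f(x_{t+1})+\beta_1\|z\|$. These facts and the
projection inequality give
\begin{align*}
2\Phi(x_{t+1},q_t)&\le2\ip{\nabla f(x_t)}{x_{t+1}-x^*}-\mu\|x_t-x^*\|^2
+\tfrac2{\alpha_t}\|z\|^2+2\beta_1\|z\|,\\
2\ip{g_t}{x_{t+1}-x^*}&\le\tfrac1{\alpha_t}
\big(\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\|z\|^2\big).
\end{align*}
Given $(x_t,\lambda_t)$, the vector $\nabla f(x_t)-g_t$ has mean zero and second
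moment at most $(\beta_1+\beta_2)^2$. Also
$\|z\|\le\alpha_t(B_F+\beta_1+\beta_2)$. Adding the two lines and taking
expectations therefore gives Lemma~\ref{lem:primal} with $\Gamma_t$ replaced by
\[
(B_F+\beta_1+\beta_2)(B_F+5\beta_1+3\beta_2)
\le\sqrt{\tfrac34}\,B\cdot\sqrt{\tfrac{19}4}\,B\le2B^2,
\]
where we used Cauchy--Schwarz and $B^2=2B_F^2+8\beta_1^2+8\beta_2^2$. Now apply
Theorem~\ref{thm:main} and \eqref{eq:C} with this constant and $s=2\theta$,
noting that $\|u^*+2\theta\mathbf 1\|\le2\theta\|\mathbf 1+\lambda^*\|$.
\end{proof}

In the strongly convex setting, the same substitution in \eqref{eq:S} gives terms
in $r_{k_0+1}$, $B^2$ and $\tau$ that are no larger than those in Theorems 3 and 5
of \cite{SN}. The terms in $\lambda_{k_0+1}$ there carry the same factor $1/m$
from Lemma~7 of \cite{SN}, and \eqref{eq:S} replaces them. Those theorems also
contain an auxiliary estimate for the iterate $k_0+1$, derived from that lemma.
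We do not reprove it, since none of the rates needs it.

\section{Conclusions}
The four convergence rates of SGDPA follow from one estimate,
Theorem~\ref{thm:main}, which rests on convexity, the two projections in the
algorithm and the orthogonality of martingale differences. Lipschitz continuity
of the gradients only improves a numerical constant. The orders in $K$ announced
in \cite{SN} are correct, but the factor $1/m$ in front of the initial dual
distance has to be removed.

\end{document}
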